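# Optimal global complexity of nested accelerated inexact proximal methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study FISTA for $f(x)+\omega(Bx)$ when the proximity operator is approximated by an inner loop on the dual problem. Villa, Salzo, Baldassarre and Verri proved the rate $O(1/k^2)$ for inner precision $O(1/k^q)$ with $q>3/2$, and convergence for $q>1/2$. We show that errors stop accumulating if the inner loop is warm started and attracted to a fixed dual point. The rate is then $O(1/k^{2q})$ for every $0<q\le1$. By occasionally moving that point we reach accuracy $\varepsilon$ in $O((1+\kappa(\varepsilon))/\sqrt\varepsilon)$ iterations in total, where $\kappa$ is a dual condition number that the method need not know. A matching lower bound is proved. The estimate is never worse than the $O(1/\varepsilon)$ of accelerated gradient sliding, and its exponent is strictly smaller for every total variation or overlapping group lasso problem. For polyhedral $\omega$ it is $O(1/\sqrt\varepsilon)$, which removes the logarithm from a recent bound of Li and Wang.

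## 1 Introduction

Many regularized learning and imaging problems ask for the minimum on $\mathbb R^d$ of
$$F(x)=f(x)+g(x),\qquad g(x)=\omega(Bx).$$
Here $f$ is convex with $1/\lambda$-Lipschitz gradient, $B:\mathbb R^d\to\mathbb R^m$ is linear with $\|B\|\le b$, and $\omega$ is convex and positively homogeneous. We take $\omega$ finite valued, so it is the support function of the compact convex set $K=\partial\omega(0)$. We denote by $D$ the diameter of $K$ and assume that the projection $P_K$ is available.

Let $y_0=x_0$, $t_0=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. When the proximal step is computed through its dual, FISTA [3] reads
$$w_k=y_k-\lambda\nabla f(y_k),\qquad x_{k+1}=w_k-\lambda B^Tv_{k+1},\qquad y_{k+1}=x_{k+1}+\frac{t_k-1}{t_{k+1}}(x_{k+1}-x_k),\tag{1}$$
where $v_{k+1}\in K$ is supplied by an inner loop. In the terminology of Villa, Salzo, Baldassarre and Verri [20, 21], the step has *precision* $\epsilon_k$ if
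$$\omega(Bx_{k+1})-\langle v_{k+1},Bx_{k+1}\rangle\le\epsilon_k^2/(2\lambda).\tag{2}$$
For $\epsilon_k=O(1/k^q)$, Theorem 1 of [20] gives the rate $O(1/k^2)$ if $q>3/2$, and $O(1/k^{2q-1})$ if $1/2<q<3/2$. If precision $\epsilon_k$ costs $O(\epsilon_k^{-2/p})$ inner iterations, the resulting global complexity is $\varepsilon^{-(p+3)/(2p)}$, up to an arbitrarily small loss in the exponent. This is $\varepsilon^{-2}$ with FISTA as inner solver, and $\varepsilon^{-5/4}$ with the solver of Section 2.1. Errors also accumulate in the analyses of [1, 2, 15, 17].

To our knowledge, the best first-order bounds that require no growth condition on $F$ are the following.

- Accelerated gradient sliding, by Lan and Ouyang [8], uses $O(\varepsilon^{-1/2})$ gradients and $O(\varepsilon^{-1})$ products with $B$ and $B^T$. The order $\varepsilon^{-1}$ is optimal in the worst case [13].
- Li and Wang [10] obtain $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ for a nested method when $\omega$ is conic polyhedral.
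- Zhu, Chen, Zhang and Wen [24] obtain $\operatorname{cond}(B)\,\varepsilon^{-1/2}$, up to logarithms, when $B$ has full row rank. They allow more general $\omega$.

For the problems considered here, we prove a single estimate that implies all three, has no logarithm, and covers the range between them. Section 2 introduces a stopping rule under which iteration (1) does not accumulate errors, and bounds the cost of meeting it. Section 3 derives the global complexity and shows that it is optimal. Section 4 evaluates it for concrete regularizers, including the two tested in [20].

## 2 Convergence of anchored inexact FISTA

Fix a point $a\in K$, the *anchor*. For $\mu\ge0$ and $v\in K$ set
$$L_\mu(x,v)=f(x)+\langle v,Bx\rangle-\frac\mu2\|v-a\|^2,\qquad F_\mu(x)=\max_{v\in K}L_\mu(x,v),\qquad G_\mu(x,v)=F_\mu(x)-L_\mu(x,v).$$
The function $F_\mu$ is Nesterov's smoothing of $F$ [12], and $G_0(x_{k+1},v_{k+1})$ is the left side of (2). For $\mu>0$ the maximum is attained at $\tilde v=P_K(a+Bx/\mu)$, so $G_\mu$ is computable, and $G_\mu(x,v)\ge\frac\mu2\|v-\tilde v\|^2$. Hence, for all $\mu\ge0$ and $v,v'\in K$,
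$$F_\mu\le F\le F_\mu+\frac{\mu D^2}2,\qquad \mu\|v-v'\|^2\le4G_\mu(x,v)+4G_\mu(x,v').\tag{3}$$

**Definition 1.** *Let $\mu_k,\delta_k\ge0$ and $v_0=a$. The point $v_{k+1}\in K$ in (1) is an* anchored approximation *if*
$$G_{\mu_k}(x_{k+1},v_{k+1})\le\frac{\mu_k}{24}\|v_{k+1}-v_k\|^2+\delta_k.\tag{4}$$

The relative rules of [2, 4, 10] measure the error against the primal step, whereas (4) measures it against the dual step. The schedule $\mu_k\sim1/k^2$ that appears below goes back to the excessive gap technique [11].

**Theorem 1.** *Suppose that $\mu_k$ is nonincreasing, $t_k^2\mu_k$ is nondecreasing, and (4) holds at every step of (1). Then, for all $x\in\mathbb R^d$ and $k\ge0$,*
$$F_{\mu_k}(x_{k+1})-F(x)\le\frac1{t_k^2}\Big(\frac{\|x_0-x\|^2}{2\lambda}+2\sum_{i=0}^kt_i^2\delta_i\Big).\tag{5}$$
*In particular, let $\mu_k=\mu_0t_k^{-2q}$ with $0<q\le1$, and let $\delta_k=0$. Then the steps have precision $\epsilon_k=D\sqrt{2\lambda\mu_k}=O(1/k^q)$ and $F(x_k)\to\inf F$. If the infimum is attained,*
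$$F(x_k)-\min F=O(1/k^{2q}).$$

*Proof.* The point $x_{k+1}$ is a gradient step from $y_k$ for the smooth convex function $L_0(\cdot,v_{k+1})$. Therefore, for every $y$,
$$L_0(x_{k+1},v_{k+1})\le L_0(y,v_{k+1})+\frac{\|y-y_k\|^2-\|y-x_{k+1}\|^2}{2\lambda}.$$
Put $t_{-1}=0$, so that $t_k^2-t_k=t_{k-1}^2$ for $k\ge0$. Let $z_k=x_k+t_k(y_k-x_k)$. Then $z_0=x_0$ and $z_{k+1}=x_k+t_k(x_{k+1}-x_k)$. Choose $y=(1-1/t_k)x_k+x/t_k$. Convexity and $L_0(x,v_{k+1})\le F(x)$ give
$$t_k^2\big(L_0(x_{k+1},v_{k+1})-F(x)\big)+\frac{\|z_{k+1}-x\|^2}{2\lambda}\le t_{k-1}^2\big(L_0(x_k,v_{k+1})-F(x)\big)+\frac{\|z_k-x\|^2}{2\lambda}.\tag{6}$$

Set $E_0=\|x_0-x\|^2/(2\lambda)$, $\Gamma_0=0$ and $S_0=\frac{\mu_0}2\|v_1-a\|^2$. For $k\ge1$ set
$$E_k=t_{k-1}^2\big(F_{\mu_{k-1}}(x_k)-F(x)\big)+\frac{\|z_k-x\|^2}{2\lambda},$$
$$\Gamma_k=t_{k-1}^2G_{\mu_{k-1}}(x_k,v_k),\qquad S_k=t_{k-1}^2G_{\mu_{k-1}}(x_k,v_{k+1}).$$
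Subtract $\frac12t_k^2\mu_k\|v_{k+1}-a\|^2$ from both sides of (6). Since $t_k^2\mu_k$ is nondecreasing, we get
$$E_{k+1}-\Gamma_{k+1}\le E_k-S_k.\tag{7}$$

Next,
$$t_k^2\mu_k\|v_{k+1}-v_k\|^2\le12(S_k+\Gamma_k).$$
For $k=0$ this holds because $v_0=a$. For $k\ge1$ it follows from (3), from $\mu_k\le\mu_{k-1}$, and from $t_{k-1}^2/t_k^2=1-1/t_k\ge1/3$. Thus (4) implies $2\Gamma_{k+1}\le S_k+\Gamma_k+2t_k^2\delta_k$. Adding this to (7) yields
$$E_{k+1}+\Gamma_{k+1}\le E_k+\Gamma_k+2t_k^2\delta_k.$$
Summing, and using $\Gamma_{k+1}\ge0$, proves (5).

If $\delta_k=0$, then (3) and (4) give $G_0(x_{k+1},v_{k+1})\le\mu_kD^2$, which is the stated precision. The remaining claims follow from (3), (5) and $t_k\ge(k+2)/2$. ∎

The choice $\mu_k=0$, $\delta_k=\epsilon_k^2/(2\lambda)$ turns (4) into (2), and (5) then returns the rates of [20, Theorem 1].

Condition (2) alone cannot give the new rates uniformly over problems. We use the reduction to nonsmooth minimization from [6]. On $\mathbb R^{N+1}$ take $\lambda=1$, $B=I$, $x_0=0$, $\gamma=N^{-q}/\sqrt2$ and
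$$f(x)=\frac{\gamma\|x\|^2}{2\sqrt{N+1}},\qquad g(x)=\gamma\max_ix^{(i)}.$$
The minimizer has norm one, and $\min F=-\gamma/(2\sqrt{N+1})$. Let $v_{k+1}$ be the vertex of $K$ corresponding to a largest coordinate of $w_k$. Then (2) holds with $\epsilon_k=N^{-q}$. Each step activates at most one new coordinate, so $x_N$ has a zero coordinate and $F(x_N)\ge0$. The error is therefore at least of order $N^{-q-1/2}$, which exceeds $N^{-2}$ for every $q<3/2$.

### 2.1 Computing anchored approximations

Given $w\in\mathbb R^d$, the inner loop minimizes over $K$ the function
$$\psi(v)=\frac1{2\lambda}\|w-\lambda B^Tv\|^2+\frac\mu2\|v-a\|^2,\tag{8}$$
whose gradient is $(\lambda b^2+\mu)$-Lipschitz. An *inner iteration* is a projected gradient step on $\psi$. It applies each of $B$, $B^T$ and $P_K$ once. Our inner solver is FISTA followed by FISTA-G, for which Lee, Park and Ryu proved the following.

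**Fact 1** ([9]). *There is an absolute constant $c_0$ with this property. Let $\psi$ be convex with $\beta$-Lipschitz gradient, let $v^0\in K$, and let $s\ge1$. Started at $v^0$, FISTA+FISTA-G finds within $c_0s$ projected gradient steps a point $v\in K$ such that some $r\in\nabla\psi(v)+N_K(v)$ satisfies*
$$\|r\|\le\beta\operatorname{dist}(v^0,\operatorname{argmin}_K\psi)/s^2.$$

Here $N_K$ is the normal cone. For the function (8) and $z=w-\lambda B^Tv$ we have $\nabla\psi(v)=-\nabla_vL_\mu(z,v)$. So, for every $v'\in K$,
$$L_\mu(z,v')-L_\mu(z,v)\le\|r\|\|v'-v\|-\frac\mu2\|v'-v\|^2.$$
Maximizing over $v'$ gives
$$G_\mu(z,v)\le\frac{\|r\|^2}{2\mu}\ \text{ if }\mu>0,\qquad G_0(z,v)\le D\|r\|\ \text{ if }\mu=0.\tag{9}$$

**Proposition 1.** *Let $\mu_k>0$, and start the inner solver at $v_k$ with $w=w_k$ and $\mu=\mu_k$. Then $c_0\sqrt{5(1+\lambda b^2/\mu_k)}$ inner iterations suffice to satisfy (4) with $\delta_k=0$.*

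*Proof.* Take $s^2=5(\lambda b^2+\mu)/\mu$, and let $\bar v$ minimize $\psi$ on $K$. Strong convexity gives $\mu\|v-\bar v\|\le\|r\|$. By Fact 1,
$$5\|r\|\le\mu\|v_k-\bar v\|\le\mu\|v_k-v\|+\|r\|.$$
Hence $\|r\|\le\mu\|v-v_k\|/4$, and (9) gives $G_\mu(z,v)\le\mu\|v-v_k\|^2/32$. ∎

With $q=1$ and $\mu_0>0$, step $k$ costs $O(k)$ inner iterations. Iteration (1) then has global complexity $O(1/\varepsilon)$ and uses $O(1/\sqrt\varepsilon)$ gradients, with no restart and no prescribed accuracy. Warm starts were used empirically in [20], and were analyzed in [5] for a nonaccelerated outer loop.

## 3 Global iteration complexity

To go below $1/\varepsilon$ we move the anchor toward the dual solutions, which allows a larger $\mu$ and hence shorter inner loops. Moving the center of a smoothing is a known device [19], closely related to the method of multipliers. Homotopy smoothing goes below $1/\varepsilon$ under a growth condition on $F$ [23], or, for linearly constrained programs, on the dual function [22]. The bound of [22] under quadratic growth is $O(\varepsilon^{-4/5}\log(1/\varepsilon))$.

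From now on $F$ has a minimizer $x^*$, and $F^*=F(x^*)$. By optimality there is $v^*\in K$ with $B^Tv^*=-\nabla f(x^*)$ and $\langle v^*,Bx^*\rangle=g(x^*)$. Consequently
$$\min_zL_0(z,v^*)=F^*.\tag{10}$$
For $v\in K$ define its fiber and its residual by
$$K_v=\{v'\in K:B^Tv'=B^Tv\},\qquad e(v)=\frac\lambda2\|B^T(v-v^*)\|^2+\inf_z\{F(z)-F^*+G_0(z,v)\}.$$

**Definition 2.** *The* dual condition number *at accuracy $\eta>0$ is*
$$\kappa(\eta)=\sup_{a,v\in K}\frac{b\sqrt\lambda\,\operatorname{dist}(a,K_v)}{\sqrt{\max\{\eta,e(a),e(v)\}}}.$$

Thus $\kappa$ measures how far one nearly optimal dual point can be from the fiber of another. Call a nonnegative function $\bar\kappa$ a *profile* if $\bar\kappa(\eta)$ is nonincreasing and $\sqrt\eta\,\bar\kappa(\eta)$ is nondecreasing. The function $\kappa$ is a profile, and for every problem
$$\kappa(\eta)\le bD\sqrt{\lambda/\eta}.\tag{11}$$

The algorithm also uses
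$$\phi_x(v)=L_0(x,v)-\frac\lambda2\|\nabla f(x)+B^Tv\|^2.$$
Up to an additive constant, $-\phi_x$ is the function (8) with $\mu=0$ and $w=x-\lambda\nabla f(x)$. The maximum of $\phi_x$ over $K$ is the forward-backward envelope of [14].

**Algorithm 1.** Choose $R>0$, $a_0\in K$, and numbers $n_j\ge1$ for $j\ge1$. Put
$$\eta_j=\frac{R^2}{\lambda4^j},\qquad\Lambda_j=bD\sqrt{\lambda/\eta_j}=2^j\frac{\lambda bD}R,\qquad n_0=\max\{1,\Lambda_0\}.$$
Stage $j=0,1,\dots$ performs the following trial for $n=n_j,2n_j,4n_j,\dots$ until one is accepted.

1. Run $2^j$ steps of (1) from $x_0$, with anchor $a_j$, constant $\mu=\lambda b^2/n^2$, and the inner loop of Proposition 1. Call the last iterate $x$.
2. Apply Fact 1 to $-\phi_x$, starting at $a_j$, with $s=\max\{1,\sqrt{2n\Lambda_j}\}$. Call the result $\hat v$, and set $\hat x=x-\lambda(\nabla f(x)+B^T\hat v)$.
3. Accept if $G_0(\hat x,\hat v)\le\eta_j/2$ and $\phi_x(\hat v)\le F_\mu(x)+\eta_j/2$. In that case output $\hat x$ and set $a_{j+1}=\hat v$.

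Let $N_e$ be the number of gradients of $f$ and $N_i$ the number of inner iterations, rejected trials included.

**Theorem 2.** *Let $0<\varepsilon\le R^2/\lambda$. With $n_j=1$ for $j\ge1$, Algorithm 1 outputs a point satisfying $F(\hat x)-F^*\le\varepsilon$ at cost*
$$N_i+N_e\le C\Big[\big(1+\kappa(\varepsilon)\big)\frac R{\sqrt{\lambda\varepsilon}}+\frac{\lambda bD}R\Big],\tag{12}$$
*with $N_e\le CR(\lambda\varepsilon)^{-1/2}\log(2+\kappa(\varepsilon))$. The constant $C$ depends only on $\max\{1,\|x_0-x^*\|/R\}$.*

*If $R\ge\|x_0-x^*\|$ and a profile $\bar\kappa\ge\kappa$ is known, the choice $n_j=1+6\bar\kappa(\eta_j)$ gives (12) with $\bar\kappa$ in place of $\kappa$, together with $N_e\le CR/\sqrt{\lambda\varepsilon}$.*

Taking for $\bar\kappa$ the right side of (11) recovers both bounds of [8]. The proof rests on the next lemma.

**Lemma 1.** *Let $x\in\mathbb R^d$, $v\in K$, $z=x-\lambda(\nabla f(x)+B^Tv)$ and $\gamma=G_0(z,v)$. Then*
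$$F(z)\le\phi_x(v)+\gamma,\qquad e(v)\le2(\phi_x(v)-F^*)+3\gamma.$$
*If $v$ maximizes $\phi_x$ on $K$, then $\gamma=0$.*

*Proof.* The descent lemma gives $L_0(z,v)\le\phi_x(v)$, which is the first inequality. Applied to $v^*$ and combined with (10), it also gives $\phi_x(v^*)\ge F^*$. The function $\phi_x$ is quadratic with $\nabla\phi_x(v)=Bz$. Hence
$$F^*\le\phi_x(v^*)=\phi_x(v)+\langle Bz,v^*-v\rangle-\frac\lambda2\|B^T(v-v^*)\|^2.$$
The inner product is at most $\gamma$, so $\frac\lambda2\|B^T(v-v^*)\|^2\le\phi_x(v)-F^*+\gamma$. Using $z$ in the infimum defining $e(v)$ proves the second inequality. Finally, $\gamma=\max_{v'\in K}\langle\nabla\phi_x(v),v'-v\rangle$ vanishes at a maximizer. ∎

*Proof of Theorem 2.* Let $M=1+2\|x_0-x^*\|^2/R^2$. By Theorem 1, every trial of stage $j$ satisfies
$$F_\mu(x)-F^*\le\frac{2\|x_0-x^*\|^2}{\lambda4^j}=(M-1)\eta_j.\tag{13}$$

*Step 1: accepted trials are accurate.* In an accepted trial, $\phi_x(\hat v)-F^*\le(M-\frac12)\eta_j$. Lemma 1 gives
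$$F(\hat x)-F^*\le M\eta_j,\qquad e(a_{j+1})\le(2M+\tfrac12)\eta_j\le10M\eta_{j+1}.\tag{14}$$

*Step 2: a trial is accepted if $j=0$, or if $j\ge1$ and $n\ge\sqrt{10M}\,\kappa(\eta_j)$.* Let $v^+$ be the maximizer of $\phi_x$ on $K$ nearest to $a_j$. Put $\rho=\|v^+-a_j\|$ and $\Delta=\phi_x(v^+)-F^*$. Since $\phi_x\le L_0(x,\cdot)$,
$$\phi_x(v^+)\le F_\mu(x)+\mu\rho^2/2.\tag{15}$$

We claim that $\mu\rho^2\le\eta_j$. For $j=0$ this follows from $\rho\le D$ and $n\ge\Lambda_0$. Let $j\ge1$. Every point of $K_{v^+}$ maximizes $\phi_x$, so $\rho=\operatorname{dist}(a_j,K_{v^+})$. Lemma 1 gives $e(v^+)\le2\Delta$, and (14) gives $e(a_j)\le10M\eta_j$. By Definition 2,
$$\mu\rho^2\le\frac{\kappa(\eta_j)^2}{n^2}\max\{10M\eta_j,2\Delta\}\le\max\Big\{\eta_j,\frac\Delta{5M}\Big\}.$$
If $\Delta>5M\eta_j$, then (13) and (15) would give $\Delta\le\Delta/5+\Delta/10$, which is impossible. The claim follows.

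The second acceptance test now follows from (15). For the first, the claim reads $b\sqrt\lambda\,\rho\le n\sqrt{\eta_j}$. Fact 1 and (9) then give
$$G_0(\hat x,\hat v)\le\frac{D\lambda b^2\rho}{2n\Lambda_j}\le\frac{bD\sqrt{\lambda\eta_j}}{2\Lambda_j}=\frac{\eta_j}2.$$

*Step 3: counting.* Let $J$ be the first index with $M\eta_J\le\varepsilon$. By (14), the output of stage $J$ has the required accuracy. Since $\eta_J\ge\varepsilon/(4M)$ and $\kappa$ is a profile,
$$2^J\le2\sqrt M\,R/\sqrt{\lambda\varepsilon},\qquad\kappa(\eta_j)\le2\sqrt M\,\kappa(\varepsilon)\quad(j\le J).$$
A trial uses $2^j+1$ gradients. By Proposition 1 and Fact 1, it uses $O(n2^j+\sqrt{n2^j\Lambda_0})$ inner iterations. Stage $0$ has one trial, of cost $O(1+\Lambda_0)$.

By Step 2, every $n$ tried in stages $1,\dots,J$ is at most $\bar n=1+13M\kappa(\varepsilon)$. The sums over $n$ and over $j$ are geometric, so these stages cost
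$$O\big(\bar n2^J+\sqrt{\bar n2^J\Lambda_0}\big)=O(\bar n2^J+\Lambda_0).$$
This proves (12). Each stage has at most $1+\log_2\bar n$ trials, which bounds $N_e$.

In the last assertion $M\le3$, so $n_j\ge\sqrt{10M}\kappa(\eta_j)$ and each stage has a single trial. The same count applies with $\bar\kappa$ in place of $\kappa$. ∎

### 3.1 A matching lower bound

A *span method* starts from the zero vectors of $\mathbb R^d$ and $\mathbb R^m$. It forms new vectors by taking linear combinations of earlier ones, or by applying $\nabla f$, $B$, $B^T$ or $P_K$ to one of them. Algorithm 1 with $x_0=0$ and $a_0=0\in K$ is a span method.

**Theorem 3.** *Let $\bar\kappa$ be a profile, and let $\lambda,b,R,\varepsilon>0$ satisfy $\varepsilon\le R^2/(128\lambda)$ and $\bar\kappa(\varepsilon)\ge20$. There is a problem with $K$ a centered cube, $\|x^*\|\le R$, $\kappa\le\bar\kappa$ and $\lambda bD/R\le\bar\kappa(\varepsilon)$, on which every span method needs at least*
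$$\frac{\bar\kappa(\varepsilon)R}{340\sqrt{\lambda\varepsilon}}\ \text{ products with }B\qquad\text{and}\qquad\frac R{9\sqrt{\lambda\varepsilon}}\ \text{ gradients}$$
*to produce a point with $F(x)-F^*\le\varepsilon$.*

The construction splits Nesterov's quadratic between the two ends of a path, as in [16]. For a constant condition number, a bound of this type is in [24]. Here $K$ must also be small enough to respect the whole profile.

*Proof.* Rescaling $F$, and replacing $(B,K)$ by $(\sigma B,K/\sigma)$, reduces the statement to $\lambda=1$ and $b=2$. Put
$$l=\lfloor R/\sqrt{32\varepsilon}\rfloor\ge2,\qquad n=\lfloor\bar\kappa(\varepsilon)/20\rfloor\ge1,\qquad c=\sqrt{16l\varepsilon/n},\qquad\tau=\frac{nc}{2l}.$$
Let $I_s=\{1,\dots,n\}$ for even $s$, and $I_s=\{2n+1,\dots,3n\}$ for odd $s$. For an integer $h\ge l$, take variables $x_{i,s}$ with $1\le i\le3n$ and $1\le s<h$, and set $x_{i,0}=c$ and $x_{i,h}=0$. Define
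$$F^{(h)}(x)=\frac14\sum_{s=0}^{h-1}\sum_{i\in I_s}(x_{i,s}-x_{i,s+1})^2+\tau\sum_{s=1}^{h-1}\sum_{i=1}^{3n-1}|x_{i+1,s}-x_{i,s}|.$$
The first term is $f$. Each variable occurs in at most one square, so $\nabla f$ is $1$-Lipschitz. In the second term, $B$ takes differences in $i$, so $\|B\|\le2$, and $K=[-\tau,\tau]^m$.

*The minimum.* At $x^*_{i,s}=c(1-s/h)$, the partial derivative of $f$ in $x_{i,s}$ is $c/(2h)$ for $i\in I_s$, is $-c/(2h)$ for $i\in I_{s-1}$, and is zero otherwise. The partial sums of these derivatives in $i$ define a vector $v^*$ with $B^Tv^*=-\nabla f(x^*)$ and $\|v^*\|_\infty\le nc/(2h)\le\tau$. Since $Bx^*=0$, the point $x^*$ is a minimizer, and
$$\min F^{(h)}=nc^2/(4h)=4l\varepsilon/h.$$
Our problem is $F=F^{(2l)}$. It has $F^*=2\varepsilon$ and $\|x^*\|^2\le2lnc^2\le R^2$. If column $s=l$ of $x$ vanishes, dropping terms gives $F(x)\ge\min F^{(l)}=4\varepsilon$. So the method must make that column nonzero.

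*The condition number.* We have $D\le2\tau\sqrt{6nl}\le10n\sqrt\varepsilon$. Hence $2D/R\le\bar\kappa(\varepsilon)$, and (11) gives $\kappa(\eta)\le20n\sqrt{\varepsilon/\eta}$. Moreover, a dual vector is recovered from its image under $B^T$ by partial sums, so
$$\|a-v\|\le3n\|B^T(a-v)\|\le3n\big(\sqrt{2e(a)}+\sqrt{2e(v)}\big).$$
This gives $\kappa\le12\sqrt2\,n\le20n$. Altogether $\kappa(\eta)\le\bar\kappa(\varepsilon)\min\{1,\sqrt{\varepsilon/\eta}\}\le\bar\kappa(\eta)$.

*The count.* Call an entry $(i,s)$ *reached* once some generated primal vector is nonzero there, and a column reached once one of its entries is. Linear combinations and $P_K$ create no new nonzero entries. The maps $B$ and $B^T$ act on each column separately, and $\nabla f$ links $(i,s)$ to $(i,s+1)$ only for $i\in I_s$.

Therefore the columns are reached in order, each by a separate gradient evaluation. Column $s+1$ cannot be reached before some entry $(i,s)$ with $i\in I_s$. Until such an entry is reached, all gradients vanish in column $s$ outside $I_{s-1}$. During this period, after $t$ products with $B$ counted from the moment column $s$ is reached, its reached entries lie within distance $t$ of $I_{s-1}$.

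The sets $I_{s-1}$ and $I_s$ are at distance $n+1$. Reaching column $l$ thus takes at least $(l-1)(n+1)$ products and $l$ gradients. To conclude, use $l-1\ge R/(17\sqrt\varepsilon)$, $l\ge R/(9\sqrt\varepsilon)$ and $n+1\ge\bar\kappa(\varepsilon)/20$. ∎

In this range, the leading term of (12) is therefore optimal up to an absolute constant, for every profile. As usual, the hard problem depends on $\varepsilon$, so Theorem 3 does not assert optimality on each fixed problem.

## 4 Applications to structured regularizers

We now bound $\kappa$. Throughout, $f$ is an arbitrary smooth convex function for which $F$ has a minimizer. Case (c) below contains isotropic total variation and the overlapping group lasso.

**Proposition 2.**

a) *If $\operatorname{dist}(a,K_v)\le H\|B^T(a-v)\|$ for all $a,v\in K$, then $\kappa\le\sqrt8\,bH$. Such an $H$ exists if $K$ is a polytope. If $B$ has full row rank, one can take $H=1/\sigma_{\min}(B)$.*

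b) *If the dual solution is unique, that is $K_{v^*}=\{v^*\}$, then $\kappa(\eta)=o(\eta^{-1/2})$ as $\eta\to0$.*

c) *If $g(x)=\sum_{i=1}^P\|B_ix\|$, then $\kappa(\eta)=O(\eta^{\theta-1/2})$ for some $\theta\in[2^{-P-1},1/2]$. If moreover $x^*$ is the only minimizer and $-\nabla f(x^*)\in\operatorname{ri}\partial g(x^*)$, then $\kappa$ is bounded.*

*Proof.* (a) Use $\sqrt\lambda\|B^T(a-v)\|\le\sqrt{2e(a)}+\sqrt{2e(v)}$. For a polytope, the existence of $H$ is Hoffman's bound [7].

(b) Let $\rho>0$. By compactness there is $\tau>0$ such that $e(v)\le\tau$ implies $\|v-v^*\|\le\rho$. Hence $\sqrt\eta\,\kappa(\eta)\le b\sqrt\lambda\max\{2\rho,D\sqrt{\eta/\tau}\}$. Let $\eta\to0$ and then $\rho\to0$.

(c) The argument is a facial reduction, in the manner of [18]. The set $K$ is a product of unit balls, and $e$ is bounded on $K$. Constants $C$ may depend on the problem. We use the inequality
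$$\|y\|-\langle u,y\rangle\ge\frac{\|y\|}2\Big\|u-\frac y{\|y\|}\Big\|^2\qquad(y\ne0,\ \|u\|\le1).\tag{16}$$

For a set $A$ of blocks and $0<\theta\le1/2$, call $(A,\theta)$ *controlled* if $\|v_A-v_A^*\|\le Ce(v)^\theta$ on $K$. Writing $I$ for the complement of $A$, we then also have
$$\|B_I^T(v_I-v_I^*)\|\le Ce(v)^\theta\qquad(v\in K).\tag{17}$$
The pair $(\emptyset,1/2)$ is controlled. We look for a controlled pair satisfying
$$B_I^Tv_I^*\in\operatorname{ri}(B_I^TK_I).\tag{18}$$

Suppose $(A,\theta)$ is controlled and (18) fails. A proper supporting hyperplane gives $z$ with $B_Iz\ne0$ and $\langle v_I^*,B_Iz\rangle=\sum_{i\in I}\|B_iz\|$. Thus $v_i^*=B_iz/\|B_iz\|$ whenever $i\in I$ and $B_iz\ne0$. By (16) and (17),
$$\frac12\sum_{i\in I}\|B_iz\|\|v_i-v_i^*\|^2\le\langle B_I^T(v_I^*-v_I),z\rangle\le Ce(v)^\theta.$$
Adding those blocks to $A$ gives a controlled pair with exponent $\theta/2$. After at most $P$ such steps, (18) holds.

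Fix this final pair. For $a,v\in K$ let $\zeta=\max\{e(a),e(v)\}^\theta$. It suffices to show that $\operatorname{dist}(a,K_v)\le C\zeta$, which is immediate if $I=\emptyset$. Otherwise, since $\operatorname{ri}(B_I^TK_I)=B_I^T(\operatorname{int}K_I)$, the set $K_I$ contains a ball of some radius $\sigma>0$ whose center $c$ satisfies $B_I^Tc=B_I^Tv_I^*$. For $\tau\in[0,1]$, let $\xi$ be the least-norm solution of
$$B_I^T\xi=B_I^T\big(v_I-(1-\tau)a_I-\tau c\big).$$
By (17), $\|\xi\|\le C_1\zeta$ with $C_1$ independent of $\tau$, $a$ and $v$. If $C_1\zeta>\sigma$, then $\operatorname{dist}(a,K_v)\le D\le DC_1\zeta/\sigma$. If not, take $\tau=C_1\zeta/\sigma$. The point $\big(v_A,(1-\tau)a_I+\tau c+\xi\big)$ then lies in $K_v$ and is within $C\zeta$ of $a$. This proves the first claim.

For the second claim, let $A=\{i:B_ix^*\ne0\}$. Then $\partial g(x^*)=B_A^Tv_A^*+B_I^TK_I$, so the hypothesis gives (18). It remains to show that $(A,1/2)$ is controlled.

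If $e(v)<\tau$, choose $z$ with $F(z)-F^*+G_0(z,v)<\tau$. By (10), also $G_0(z,v^*)<\tau$. For small $\tau$, uniqueness of the minimizer forces $z$ close to $x^*$, so the norms $\|B_iz\|$ with $i\in A$ are bounded away from zero. By (16), both $v_i$ and $v_i^*$ are then within $C\sqrt\tau$ of $B_iz/\|B_iz\|$. Letting $\tau\downarrow e(v)$ gives $\|v_A-v_A^*\|\le C\sqrt{e(v)}$ for small $e(v)$. Boundedness of $K$ covers the other points. ∎

Table 1 combines Theorem 2 with (11) and Proposition 2.

**Table 1.** Total number of iterations to reach accuracy $\varepsilon$, for first-order methods and without growth assumptions on $F$.

| Problem | Earlier bound | Algorithm 1 |
|---|---|---|
| Any finite $\omega$ | $O(\varepsilon^{-1})$ [8] | $O((1+\kappa(\varepsilon))\varepsilon^{-1/2})$, at most $O(\varepsilon^{-1})$ |
| Unique dual solution | $O(\varepsilon^{-1})$ [8] | $o(\varepsilon^{-1})$ |
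| Total variation, overlapping group lasso | $O(\varepsilon^{-1})$ [8] | $O(\varepsilon^{-1+\theta})$ with $\theta>0$ |
| The same, nondegenerate as in (c) | $O(\varepsilon^{-1})$ [8] | $O(\varepsilon^{-1/2})$ |
| Polyhedral $\omega$ | $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ [10] | $O(\varepsilon^{-1/2})$ |
| $B$ of full row rank | $\tilde O(\operatorname{cond}(B)\,\varepsilon^{-1/2})$ [24] | $O(\operatorname{cond}(B)\,\varepsilon^{-1/2})$ |

The constant in Theorem 2 does not depend on the dimension. The constants in Proposition 2 do depend on the problem, and $\theta$ can be small for degenerate ones. We have not tested the method numerically.
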